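# How Many Nonlinearities Does a Walk Need? On Stacked Graph-Augmented MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) applies a nonlinearity after every hop, while a Graph-Augmented Multi-Layer Perceptron (GA-MLP) takes all its hops in one linear step. We study the models in between, which stack $L$ GA-MLPs of unlimited width and range, and ask how many stages they need to aggregate over attributed walks of length $K$. In the worst case all $K$ are needed. On random regular graphs two suffice, but only with large weights. Our main results quantify this. For moderate weights and large degree $d$, the optimal relative error equals the probability that a random word differs from the target word in at least $L$ places. Removing this error with $2\le L<K$ stages requires the product of the layer norms to reach $d^{(K-L+1)/2}$, up to a factor $e^{O(K)}$, and this much is enough. We also obtain an exponential average-case depth separation at fixed degree.

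## 1 Introduction

Depth plays two roles in a GNN. It sets how far information travels, and how often that information is transformed on the way. GA-MLPs such as SGC and SIGN (Wu et al., 2019; Rossi et al., 2020) keep the first role and drop the second. Chen, Chen and Bruna (2021) showed that this has a cost: for any choice of linear operators depending only on the topology, a GA-MLP cannot count attributed walks, which a GNN does easily.

Their comparison is between one stage of propagation and $K$ stages. What happens in between? Alternating a few long-range linear steps with a few nonlinearities might recover the power of a deep GNN, much as repeated squaring shortens a long product. The argument of Chen et al. leaves this possible. On their hard instances, which are full rooted trees, two stages already count attributed walks: each node reads the attributes of its ancestors, and the root adds up the matches.

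We determine how many stages are needed. The answer depends on whether the input is adversarial or random, and on whether the weights may be large. Our contributions are as follows.

- In the worst case, multi-hop operators save nothing. Counting attributed walks of length $K$ takes $K$ stages on graphs with $4K$ nodes.
- On random regular graphs with random attributes, one stage has an error bounded away from zero, but two stages of unrestricted norm simulate every GNN.
- Under a norm bound, the hierarchy returns. We find the exact limiting error for every number of stages, and prove an exponential separation at fixed degree.
- We determine the exponent of the norm needed to make up for missing stages.

The last two items are the main results. Their lower bounds are independent of the width and of the number of hops.

## 2 Related Works

**GA-MLPs and multi-hop layers.** Chen, Chen and Bruna (2021) prove worst-case separations for one stage and leave average-case lower bounds open. Their Appendix A also states the separation for arbitrary nonlinear equivariant operators. That version cannot be applied to stacks, and cannot hold as stated, because a GNN is itself such an operator. Stacked multi-hop layers appear in ChebNet (Defferrard et al., 2016) and MixHop (Abu-El-Haija et al., 2019), and Mathys et al. (2026) advocate separating propagation depth from nonlinear depth. Feng et al. (2022) study which graphs multi-hop message passing distinguishes. Gai et al. (2025) prove a strict depth hierarchy for the distinguishing power of spectral invariant GNNs. Our main results concern approximation on random inputs, where distinguishing power is no obstacle after two stages.

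**Depth lower bounds.** Fürer (2001) shows that Weisfeiler–Lehman refinement can need linearly many rounds, using the parity gadgets of Cai, Fürer and Immerman (1992). Our worst-case example uses the same idea. Loukas (2020) and Di Giovanni et al. (2023) bound what one-hop networks can transmit, by communication and Jacobian arguments respectively. In our setting a single stage already reaches every relevant node, with a Jacobian of the right magnitude, so the bound has to come from cancellation. For ordinary networks, Eldan and Shamir (2016) and Parkinson et al. (2024) separate depths two and three, by width and by norm respectively.

**Identifiers and spectral tools.** Random identifiers are known to strengthen GNNs (Sato et al., 2021), and walk counts identify the nodes of dense random graphs (Verbitsky and Zhukovskii, 2023). Our two-stage simulation combines these ideas. The lower bounds use the spectral bound for factors of i.i.d. (Lyons and Nazarov, 2011; Backhausz, Szegedy and Virág, 2015). The block estimate in Lemma 3 is in the spirit of Haagerup (1979).

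## 3 Background

### 3.1 Notations

Let $A$ be the adjacency matrix and $[k]=\{1,\dots,k\}$. Each node $v$ has an attribute $X_v$ in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Given a word $a_1,\dots,a_K$, the *attributed walk count* at $o$ is the number of walks $o=v_0,v_1,\dots,v_K$ with $X_{v_i}=a_i$ for all $i\in[K]$.

### 3.2 Stacked GA-MLPs

An *$L$-stage GA-MLP* computes
$$H^{(0)}=\rho_0(X),\qquad H^{(\ell)}=\rho_\ell\big(\Omega_\ell H^{(\ell-1)}\big),\quad \ell\in[L].$$
Each $\rho_\ell$ is a node-wise function. Each $\Omega_\ell$ is a finite sum of maps $H\mapsto\omega(A)HW$, where $W$ is a weight matrix and $\omega(A)$ is a permutation-equivariant linear operator depending only on the topology. Widths are finite but arbitrary. The case $L=1$ is the GA-MLP. Using only the operators $I$ and $A$ gives an $L$-layer GNN with sum aggregation.

### 3.3 Random regular graphs

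Chen et al. test walk counting on a random regular graph. We work on its local limit, the $d$-regular tree with root $o$, where $d\ge3$. Attributes are i.i.d. with a law $\pi$ of full support, and we put $p_i=\pi(a_i)$.

Operators on the tree have finite but arbitrary range. They are combinations of the distance-$j$ matrices $A_j$, or equivalently polynomials in $A$. For a fixed network over powers of $A$, the mean squared error on a random $d$-regular graph converges to its value on the tree as the number of nodes grows.

We write $\|F\|^2=\mathbb EF^2$ for random variables. Constants $c,C>0$ depend only on $\pi$ and may change from line to line.

## 4 Expressive Power without Norm Constraints

A $K$-layer GNN counts attributed walks of length $K$. We first show that no choice of operators saves even one stage. The proof is in Appendix A.

**Proposition 1.** *Let $K\ge2$ and fix any word of length $K$. There are a rooted graph with $4K$ nodes and maximum degree at most $4$, and two assignments of attributes, such that the attributed walk counts at the root differ, but every GA-MLP with fewer than $K$ stages gives the same output there.*

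The example is highly symmetric. Random attributes break such symmetries, and the hierarchy then collapses to its second level, as we prove in Appendix B.

**Proposition 2.** *Consider the $d$-regular tree with i.i.d. attributes, and let $K\ge2$.*

1. *Every one-stage GA-MLP has mean squared error at least $(d-1)^K\prod_{i=1}^Kp_i(1-p_i)$ for the attributed walk count.*
2. *For every $\varepsilon>0$, a two-stage GA-MLP with $O(dK+\log(1/\varepsilon))$ hops recovers the attributed ball of radius $K$ around $o$ with probability at least $1-\varepsilon$. It can therefore reproduce any $K$-layer GNN with that probability.*

The second part decodes exact values of very large sums. This raises the question of whether a shallow stack can succeed without being extremely sensitive to its input.

## 5 Expressive Power under Norm Constraints

Give each node, in addition to its attribute, an independent feature $y_v\sim N(0,1)$. Let $\mathcal P$ be the set of non-backtracking walks $\gamma=(v_0,\dots,v_K)$ from $o$. The target is the sum of $y$ over the ends of the attributed walks:
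$$f=d^{-K/2}\sum_{\gamma\in\mathcal P}\ \prod_{i=1}^{K-1}\mathbf 1\{X_{v_i}=a_i\}\;y_{v_K}.$$
In learning on heterogeneous graphs this is called aggregation along a metapath. We take $y$ centered because, for $y\equiv1$ and large $d$, the first hop carries almost all of the variance.

We charge a network only for how it treats $y$. Let $Z^{(0)},\dots,Z^{(L)}$ be the states of an unrestricted $L$-stage GA-MLP run on $X$ alone. We call these the *attribute channels*. The *signal channels* are
$$H_v^{(0)}=\rho_0(Z_v^{(0)},y_v),\qquad H_v^{(\ell)}=\rho_\ell\big(Z_v^{(\ell)},(\Omega_\ell H^{(\ell-1)})_v\big),$$
and the output is the scalar $F=H_o^{(L)}$. The *gain* is
$$\prod_{\ell=0}^L\operatorname{Lip}(\rho_\ell)\ \prod_{\ell=1}^L\|\Omega_\ell\|.$$
Here $\operatorname{Lip}$ is the Euclidean Lipschitz constant in the second argument, and $\|\Omega_\ell\|$ is the $\ell^2$ operator norm on the tree. For example, $\|A\|=2\sqrt{d-1}$.

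An ordinary stack is the case $Z^{(\ell)}=X$. So every lower bound on the gain is also a lower bound on the usual product of layer norms.

Let $\operatorname{err}(L,\Lambda)$ be the infimum of $\|F-f\|^2/\|f\|^2$ over all $L$-stage networks of gain at most $\Lambda$. Draw $\xi_1,\dots,\xi_{K-1}$ independently from $\pi$, and count the mismatches
$$M=\#\{i\in[K-1]:\xi_i\ne a_i\}.$$

**Theorem 1.** *Fix $K$, $L$ and the word. If $d\to\infty$ and $4^K\le\Lambda_d=o(d)$, then*
$$\operatorname{err}(L,\Lambda_d)\longrightarrow\mathbb P(M\ge L).$$

For instance, with two equally likely attributes and $K=4$, the optimal errors for $L=1,2,3,4$ are $7/8$, $1/2$, $1/8$ and $0$. For uniform attributes and long walks, the error drops from nearly $1$ to nearly $0$ at $L=(1-1/|\mathcal X|)K+O(\sqrt K)$. Free linear propagation thus saves a fraction $1/|\mathcal X|$ of the nonlinearities.

The next result holds at every degree and every gain.

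**Theorem 2.** *A $K$-layer GNN computes $f$ exactly with gain at most $C^K$. On the other hand, for all $d\ge3$, $L\ge1$ and integers $s\ge0$,*
$$\operatorname{err}(L,\Lambda)\ \ge\ \mathbb P(M\ge L+s)-C^K\Lambda\,d^{-(s+1)/2}.$$

Taking $s=\lfloor\varepsilon K/2\rfloor$ and applying the law of large numbers gives an exponential separation.

**Corollary 1.** *Let $\pi$ be uniform, let $\varepsilon>0$, and fix $d\ge d_0(\varepsilon,|\mathcal X|)$. If $L\le(1-1/|\mathcal X|-\varepsilon)K$, then $\operatorname{err}(L,d^{\varepsilon K/5})\to1$ as $K\to\infty$.*

Finally, we find the gain at which a shallow stack catches up.

**Theorem 3.** *For all $d\ge3$ and $2\le L<K$,*
$$\operatorname{err}\big(L,\ c^Kd^{(K-L+1)/2}\big)\ge c^K,\qquad \operatorname{err}\big(L,\ C^Kd^{(K-L+1)/2}\big)=0.$$

So the first missing stage costs a factor $d$ in gain, and each further one costs a factor $\sqrt d$. In particular, depth $K$ is separated from depth $K-1$ for every $K\ge3$.

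The proofs are in Appendices C and D. We expand each indicator in $f$ into its mean and a centered part. A term with fewer than $L$ centered factors is easy to compute, by stopping at those positions and jumping over the rest. With $L$ or more centered factors, the network must jump over one of them. The two ends of the jump may both know the skipped attribute. However, each end takes part in many walks at once, and expansion of the tree prevents it from serving all of them at small norm.

The lower bounds use only that $Z$ is equivariant and independent of $y$. They remain valid if $Z$ includes i.i.d. random identifiers or arbitrary precomputed equivariant encodings of the attributed tree.

## 6 Conclusions

For aggregation over attributed walks, long-range linear propagation is a limited substitute for nonlinear depth. It saves no stages in the worst case. On random regular graphs of large degree it saves a fixed fraction at moderate norm, and further savings have a price that we have quantified.

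The theorems of Section 5 bound norms and use Gaussian end features. We do not prove width lower bounds for unbounded weights, nor their analogues for discrete end features. Both questions remain open here.

## A Proof of Proposition 1

The graph has layers $V_0,\dots,V_K$, described by bits $b_1,\dots,b_K$. A node of $V_0$ is a value of $b_1$, and a node of $V_K$ is a value of $b_K$. For $0<i<K$, a node of $V_i$ is a value of the pair $(b_i,b_{i+1})$. Nodes in consecutive layers are adjacent when they agree on their shared bit. Flipping any one bit is an automorphism. The root is the node $b_1=0$ of $V_0$.

For $\epsilon\in\{0,1\}$ define $X^\epsilon$ as follows. Both nodes of $V_0$ get the same attribute. For $0<i<K$, a node of $V_i$ gets $a_i$ if $b_i=b_{i+1}$. A node of $V_K$ gets $a_K$ if $b_K=\epsilon$. The remaining nodes of each $V_i$ get one fixed attribute different from $a_i$.

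The two inputs agree outside $V_K$, so walks avoiding $V_K$ contribute equally to the two counts. A walk of length $K$ that reaches $V_K$ advances at every step. If it matches the word, then all its bits are $0$. There is one such walk for $X^0$ and none for $X^1$, so the counts differ.

Flipping all bits preserves each layer and carries $X^0$ to $X^1$. By equivariance, $\sum_{v\in V_j}H_v^{(\ell)}$ is therefore the same for both inputs, for all $j$ and $\ell$.

We claim that the two states $H^{(\ell)}$ agree on $V_i$ whenever $i<K-\ell$. This holds for $\ell=0$. Assume it for $\ell$, and let $u\in V_i$ with $i<K-\ell-1$. Layers $j\le i+1$ contribute equally to $(\omega(A)H^{(\ell)})_u$ by induction. For $j\ge i+2$, the bit flips fixing $u$ act transitively on $V_j$. Hence $\omega(A)_{uv}$ is constant over $v\in V_j$, and this layer contributes only through its sum. This proves the claim, and the case $i=0$ gives the proposition. $\square$

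## B Proof of Proposition 2

From now on let $q=d-1$, let $\sigma_r$ be the size of a sphere of radius $r$, and put
$$x_i(v)=\frac{\mathbf 1\{X_v=a_i\}-p_i}{\sqrt{p_i(1-p_i)}}.$$

*Part 1.* The products $\prod_{i=1}^Kx_i(u_i)$, where $u_i$ ranges over the sphere of radius $i$ around $o$, are orthonormal. A walk contributes to the coefficient of such a product only if it visits every $u_i$. So the count has coefficient $\kappa=\prod_i\sqrt{p_i(1-p_i)}$ on the $\sigma_K$ tuples that form a path, and $0$ on all others.

A one-stage GA-MLP is invariant under permuting attributes within a sphere, so its coefficients are all equal. By Bessel's inequality its mean squared error is at least
$$\kappa^2\sigma_K\Big(1-\frac{\sigma_K}{\sigma_1\cdots\sigma_K}\Big)\ge\kappa^2\sigma_K(1-1/d)=\kappa^2q^K.$$

*Part 2.* Let $z$ be the indicator of one attribute and let $s=A^Rz$. The first stage computes
$$\operatorname{id}(v)=\big(X_v,\ s(v),\ (As)(v)\big).$$
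Let $B$ be the ball of radius $K$ around $o$. Call the input *good* if distinct subsets of $B$ of size at most $d$ have distinct sums of $s$.

Let $\phi\neq0$ be the difference of the indicators of two such subsets, and let $u$ be a point of its support farthest from $o$. At every descendant of $u$ at distance $R$ from $u$, the function $A^R\phi$ equals $\phi(u)=\pm1$. There are at least $q^R$ such nodes. Conditioning on all other attributes and using the bound on the largest binomial probability gives
$$\mathbb P\big(\langle\phi,s\rangle=0\big)=\mathbb P\big(\langle A^R\phi,z\rangle=0\big)\le Cq^{-R/2}.$$
There are at most $(|B|+1)^{2d}$ choices of $\phi$. So $R=O(dK+\log(1/\varepsilon))$ makes the input good with probability at least $1-\varepsilon$.

The identifier takes finitely many values, so we can encode it one-hot. The second stage applies $A_0,\dots,A_K$, which tells the root the identifiers at each distance. On a good input these are distinct. Moreover, for each $v$ at distance less than $K$, its neighbors form the only $d$-subset of $B$ whose $s$-values sum to $(As)(v)$. This determines the attributed ball together with its identifiers. $\square$

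## C A Correlation Bound

For $S\subseteq[K-1]$ define
$$f_S=d^{-K/2}\sum_{\gamma\in\mathcal P}\ \prod_{i\in S}x_i(v_i)\;y_{v_K},\qquad c_S=\prod_{i\in S}\sqrt{p_i(1-p_i)}\prod_{i\in[K-1]\setminus S}p_i.$$
The $f_S$ are orthogonal, and each has squared norm $\sigma_K/d^K$. Expanding the indicators gives
$$f=\sum_Sc_Sf_S,\qquad \frac{\big\|\sum_{|S|\ge m}c_Sf_S\big\|^2}{\|f\|^2}=\mathbb P(M\ge m),\qquad c^K\le\|f\|\le1.\tag{1}$$
We bound the correlation of a shallow stack with two variants of $f_S$.

### C.1 Test functions

Orient each edge uniformly and independently of everything else. The network does not see the orientation. Its purpose is that a directed walk cannot backtrack.

Let $\mathcal H$ be the Hilbert space of node functions $\phi(v)$ that depend equivariantly on all the random data, with squared norm $\mathbb E\phi(o)^2$. Let $P$ be the projection onto constants, and put $\vec A\phi(v)=\sum_{u:v\to u}\phi(u)$. Since an automorphism can reverse any edge, $\vec A^*$ sums over incoming edges and $A=\vec A+\vec A^*$. Operator norms in this subsection are on $\mathcal H$.

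**Lemma 1.** $\|\vec A-\tfrac d2P\|\le2\sqrt d$.

*Proof.* Functions depending on a ball of finite radius are dense in $\mathcal H$. For such a $\phi$ with mean zero, only boundedly many nodes $v$ contribute to
$$\langle\phi,A^{2k}\phi\rangle=\sum_v(A^{2k})_{ov}\,\mathbb E[\phi(o)\phi(v)].$$
Each entry $(A^{2k})_{ov}$ is at most $(2\sqrt d)^{2k}$. So the spectral measure of $\phi$ is supported in $[-2\sqrt d,2\sqrt d]$, and $\|A-dP\|\le2\sqrt d$.

Now let $\Sigma=\vec A-\vec A^*$. Up to a deterministic sign, $(\Sigma^{2k})_{ov}$ equals $(A^{2k})_{ov}$ times the product of the orientation signs along the path from $o$ to $v$. For distant $v$, one of these signs is independent of all other factors. The same argument thus gives $\|\Sigma\|\le2\sqrt d$, with no condition on the mean. Finally, $\vec A=(A+\Sigma)/2$. $\square$

We use two systems of edge weights $w_1,\dots,w_K$. The *plain* weights are $w_i(v,u)=\mathbf 1\{v\to u\}$. The *balanced* weights are
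$$w_i(v,u)=\mathbf 1\{v\to u\}\big(1-b_i^+(v)\,x_i(u)-x_{i-1}(v)\,b_{i-1}^-(u)\big).$$
In this formula we set $x_0=x_K=0$. The functions $b_i^+$ and $b_i^-$ are $\frac2d\vec Ax_i$ and $\frac2d\vec A^*x_i$, clipped to $[-\delta,\delta]$. The constant $\delta=\delta(\pi)>0$ is chosen so that the bracket lies in $[1/2,3/2]$. The correction removes the chance imbalance of attributes around each node, and is what yields the sharp exponent in Theorem 3.

For either system, put $W_i\phi(v)=\sum_uw_i(v,u)\phi(u)$ and
$$w_S(\gamma)=\prod_{i=1}^Kw_i(v_{i-1},v_i)\prod_{i\in S}x_i(v_i),\qquad \tau_S=d^{-K/2}\sum_{\gamma\in\mathcal P}w_S(\gamma)\,y_{v_K}.$$
Inside operator products, $x_i$ denotes multiplication by $x_i$.

**Lemma 2.** *Let $G=W_{i+1}x_{i+1}W_{i+2}\cdots x_{i+j-1}W_{i+j}$, with $j\ge1$. For both systems, $\|G\|\le C^jd^{(j+1)/2}$. For the balanced system and $j\ge2$, $\|G\|\le C^jd^{j/2}$.*

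*Proof.* Write $W_i=\frac d2P+W_i'$. Moment bounds for sums of bounded independent variables give $\|b_i^\pm\|_{L^4}\le Cd^{-1/2}$, and the same holds before clipping. Together with Lemma 1, this gives $\|W_i'\|\le C\sqrt d$ for both systems. In particular the case $j=1$ holds. For larger $j$, expand $G$ into $2^j$ terms.

*Plain weights.* Every product $Px\vec Ax\cdots\vec AxP$ vanishes, including $PxP$, because a directed walk visits distinct nodes and the $x$'s are centered. Substituting $W'=\vec A-\frac d2P$ shows that the same holds with $W'$ in place of $\vec A$. So a nonzero term contains at most one $P$, and has norm at most $C^jd^{(j+1)/2}$.

*Balanced weights.* We first show that, for the functions $x_{i-1},x_i\in\mathcal H$,
$$\|W_i(x_i)\|\le C,\qquad\|W_i^*(x_{i-1})\|\le C,\qquad\langle x_{i-1},W_i(x_i)\rangle=0.\tag{2}$$
We have
$$W_i(x_i)=\big(\vec Ax_i-\tfrac d2b_i^+\big)-b_i^+\big(\vec A(x_i^2)-\tfrac d2\big)-x_{i-1}\,\vec A(b_{i-1}^-x_i).$$
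Clipping moves a number $t$ by at most $t^2/\delta$, so the first term has norm at most $C$. The second is a product of factors with $L^4$ norms $O(d^{-1/2})$ and $O(\sqrt d)$. In the third, $b_{i-1}^-x_i$ has mean zero and norm $O(d^{-1/2})$, so Lemma 1 applies. The bound for the adjoint is symmetric.

For the identity in (2), expand $\mathbb E[x_{i-1}(v)w_i(v,u)x_i(u)]$ into three terms. The value $b^\pm(v)$ does not depend on $X_v$. Hence in each term one of $X_v,X_u$ enters only through a single centered factor, and the term vanishes.

Since $Px_iP=0$, (2) gives
$$\|W_i'x_iP\|\le C,\qquad\|Px_iW_{i+1}'\|\le C,\qquad Px_{i-1}W_i'x_iP=0.$$
So in a nonzero term, any two copies of $P$ are separated by at least two copies of $W'$. As $j\ge2$, each $\frac d2P$ can be paired with its own adjacent $W'$. Each pair has norm at most $Cd$, and each unpaired $W'$ has norm at most $C\sqrt d$. $\square$

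### C.2 Equivariant operators factor through radial functions

Pad all signal widths to a common value $m$, and let $\mathcal K=\ell^2(\mathbb N_0;\mathbb R^m)$. For a node $v$, define
$$(U_v\phi)(u)=\sigma_r^{-1/2}\phi(r),\qquad r=\operatorname{dist}(u,v).$$
This is an isometry from $\mathcal K$ onto the square-summable functions that are radial about $v$.

**Lemma 3.** *Let $\Omega$ be an equivariant linear operator of finite range on the tree, and let $j\ge1$. There is an operator $\Gamma_j$ on $\mathcal K$ with $\|\Gamma_j\|\le4q^{-j/2}\|\Omega\|$ and the following property. Suppose $\operatorname{dist}(v,v')=j$, and $Q,Q'$ are the coordinate projections onto two sets such that every path from the first to the second passes through $v$ and then $v'$. Then*
$$Q\,\Omega\,Q'=Q\,U_v\Gamma_jU_{v'}^*\,Q'.$$

*Proof.* The kernel of $\Omega$ is a matrix-valued function $\omega$ of the distance. The identity holds with $\Gamma_j(r,r')=\sqrt{\sigma_r\sigma_{r'}}\,\omega(r+j+r')$.

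To bound the norm, fix $v'$ and split its neighbors into two groups, each of size at least $d/3$. Let $Q'$ project onto $v'$ and the branches through the first group. There are $k\ge q^j/3$ nodes $v$ at distance $j$ through the second group. Let $Q_v$ project onto $v$ and the nodes beyond it, as seen from $v'$.

The operators $U_{v'}^*Q'U_{v'}$ and $U_v^*Q_vU_v$ are diagonal, with entries at least $1/3$ and $2/3$ respectively. Put
$$V'=Q'U_{v'}(U_{v'}^*Q'U_{v'})^{-1},\qquad V_v=Q_vU_v(U_v^*Q_vU_v)^{-1}.$$
Then $\|V'\|^2\le3$, $\|V_v\|^2\le3/2$, and $V_v^*\Omega V'=\Gamma_j$ for each $v$. The $V_v$ have orthogonal ranges. Summing over $v$ gives $k\|\Gamma_j\|\le\sqrt{9k/2}\,\|\Omega\|$, which implies the bound. $\square$

### C.3 The bound

**Lemma 4.** *Let $F$ be the output of an $L$-stage network of gain at most $\Lambda$, and let $|S|\ge L$. Then*
$$|\mathbb E[F\tau_S]|\le\begin{cases}C^K\Lambda\,d^{-(|S|-L+1)/2}&\text{for the plain weights,}\\ C^K\Lambda\,d^{-(|S|-L+2)/2}&\text{for the balanced weights.}\end{cases}$$

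*Proof.* Note that $L<K$, so factors $C^L$ can be absorbed into $C^K$.

*Step 1: passing to the Jacobian.* Mollifying each $\rho_\ell$ in its second argument does not increase the gain, and changes $F$ uniformly by an arbitrarily small amount. So assume that the $\rho_\ell$ are smooth. Gaussian integration by parts gives
$$\mathbb E[F\tau_S]=d^{-K/2}\,\mathbb E\sum_{\gamma\in\mathcal P}w_S(\gamma)J_{v_0v_K},\qquad J=D_L\Omega_LD_{L-1}\cdots\Omega_1D_0.\tag{3}$$
Each $D_\ell$ acts node by node, depends equivariantly on the data, and has norm at most $\operatorname{Lip}(\rho_\ell)$.

*Step 2: itineraries.* Fix $\gamma$, and call $0,\dots,K$ *sites*. Let $\Pi_t$ project onto the nodes whose nearest point on $\gamma$ is $v_t$. Let $B_t^\pm$ project onto the component containing $v_{t\pm1}$ after $v_t$ is deleted, with $B_0^-=B_K^+=0$. Then
$$\sum_t\Pi_t=I,\qquad\Pi_t=I-B_t^+-B_t^-.$$

Insert $\sum_t\Pi_t$ next to each $D_\ell$. This writes $J_{v_0v_K}$ as a sum over *itineraries* $K=t_0,t_1,\dots,t_L=0$. A step with $t_\ell\ne t_{\ell-1}$ is a *jump*, and a maximal constant stretch is a *stay*. The jumps cross each edge of $\gamma$ an odd number of times, so their total length is $K+2h$ for some integer $h\ge0$.

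Apply Lemma 3 to every jump. The contribution of an itinerary becomes a fixed matrix entry of a product of operators on $\mathcal K$. Each jump contributes a deterministic $\Gamma_j$. A stay at $t$ contributes
$$U_{v_t}^*\,D\Pi_t\,\Omega\,D\Pi_t\cdots\Omega\,D\Pi_t\,U_{v_t},\tag{4}$$
where stage indices are omitted.

Next substitute $\Pi_t=I-B_t^+-B_t^-$ throughout (4), and expand. Each itinerary yields at most $3^{L+1}$ *terms*. In a term, a stay *names* the edge $\{t,t\pm1\}$ if $B_t^\pm$ occurs in its factor. The factor of a stay depends on $\gamma$ only through $v_t$ and the edges it names.

*Step 3: the size of a term.* A stay that names $\kappa\in\{0,1,2\}$ edges gains a factor $q^{-\kappa}$. To see this, expand each $I$ back into $B_t^-+\Pi_t+B_t^+$, and assign these three projections the positions $-1,0,1$. They commute with every $D_\ell$.

By Lemma 3, the block of $\Omega$ between positions at distance $r$ has norm at most $4q^{-r/2}\|\Omega\|$. Also $\|B_t^\pm U_{v_t}\|\le q^{-1/2}$, so we may regard the sequence of positions as starting and ending at $0$. It must then travel a total distance of at least $2\kappa$, which gives the factor $q^{-\kappa}$, up to a constant per stage.

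Call an edge *marked* if it is named or is crossed more than once, and let $\mu$ be the number of marked edges. At most $\min(h,K)$ edges are crossed more than once. Hence the product of the supremum norms of all factors in a term is at most
$$C^K\Lambda\,d^{-K/2-\mu}\,2^{-(h-K)_+}.\tag{5}$$

*Step 4: summing a term over $\gamma$.* Each unmarked edge is crossed by exactly one jump. Suppose one jump crosses two unmarked edges. The itinerary lies above both before that jump, and below both after it. So no site between them is visited, and all edges between them are unmarked. The unmarked edges of a jump therefore form an interval, which we call a *gap*.

Delete the edges and interior sites of all gaps. What remains is a sequence of intervals $I_0<\dots<I_r$, possibly single sites, whose edges are exactly the marked ones. The itinerary visits these intervals in decreasing order, and every edge named during a stay in $I_s$ lies in $I_s$. The term thus has the form
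$$\Psi_0\Psi_1\cdots\Psi_r,$$
where $\Psi_s$ is an equivariant operator-valued function of the data and of $(v_t)_{t\in I_s}$. We absorb the deterministic operators and the two end vectors into the $\Psi_s$.

Since $w_S$ vanishes on backtracking walks, we may sum over all walks. Then
$$\mathbb E\sum_\gamma w_S(\gamma)\,\Psi_0\cdots\Psi_r=\langle1,\ R_0G_1R_1\cdots G_rR_r1\rangle,$$
where the intermediate space is $\mathcal H\otimes\mathcal K$ and the operators are as follows.

- $R_s$ sums over the part of the walk in $I_s$, with its weights and the factor $\Psi_s$. If $I_s$ has $k$ edges, then pointwise $|R_s\phi|\le C^{k+1}\|\Psi_s\|_\infty A^k|\phi|$. So $\|R_s\|\le C^{k+1}d^k\|\Psi_s\|_\infty$.
- $G_s$ is the product of the $W_i$ along a gap, with $x_i$ inserted at its interior sites $i\in S$, tensored with the identity on $\mathcal K$.

Bounding every edge by $Cd$ and using (5) would give $C^K\Lambda\,d^{K/2-\mu}2^{-(h-K)_+}$. Thus each marked edge saves $1$ in the exponent of $d$. Lemma 2 gives further savings. A stretch of $j\ge1$ edges inside a gap, with all its interior sites in $S$, saves $(j-1)/2$. For the balanced weights and $j\ge2$, it saves $j/2$.

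*Step 5: counting the savings.* The itinerary visits at most $L-1$ interior sites. So at least $|S|-L+1\ge1$ sites of $S$ are unvisited. Split these into maximal runs of consecutive sites. A run of $k$ sites has $k+1$ incident edges, and different runs have disjoint sets of incident edges.

All edges incident to a run are crossed by the same jumps. If there are several such jumps, all these edges are marked. Otherwise only the two outer edges can be marked, since a named edge touches a visited site. In either case, if $\nu$ of the edges are marked, the other $j=k+1-\nu$ form a possibly empty stretch as in Step 4. The run therefore saves at least
$$\nu+\frac{j-1}2=\frac{k+\nu}2.$$
This is at least $k/2$, and at least $(k+1)/2$ if $\nu\ge1$. If $\nu=0$ and the weights are balanced, then $j=k+1\ge2$ and the saving is again $(k+1)/2$.

The total saving is thus at least $(|S|-L+1)/2$ for the plain weights, and at least $(|S|-L+2)/2$ for the balanced weights. Finally,
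$$\sum_{\text{itineraries}}2^{-(h-K)_+}\le2^{3K/2}\Big(\sum_{k\in\mathbb Z}2^{-|k|/2}\Big)^L\le C^K.$$
Summing over all terms and substituting into (3) proves the lemma. $\square$

## D Proofs of Theorems 1–3

Averaging over the orientation turns the plain $\tau_S$ into $2^{-K}f_S$. Since $F$ does not depend on the orientation,
$$\mathbb E[Ff_S]=2^K\,\mathbb E[F\tau_S^{\rm plain}].\tag{6}$$
Put $\hat A_j=d^{-j/2}A_j$. As $0\le A_j\le A^j$ entrywise, its $\ell^2$ operator norm is at most $2^j$.

### D.1 Proof of Theorem 1

*Lower bound.* We may assume $\|F\|\le2\|f\|\le2$, since otherwise the relative error exceeds $1$. From $\|b_i^\pm\|\le Cd^{-1/2}$ we get $\|\tau_S^{\rm bal}-\tau_S^{\rm plain}\|\le C^Kd^{-1/2}$. For $|S|\ge L$, equation (6) and the balanced case of Lemma 4 then give
$$|\mathbb E[Ff_S]|\le C^K\big(\Lambda_d/d+d^{-1/2}\big)=o(1).$$
Bessel's inequality for $F-f$, together with (1), shows that the relative error is at least $\mathbb P(M\ge L)-o(1)$.

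*Upper bound.* For $S=\{i_1<\dots<i_k\}$ let
$$\tilde f_S=\big(\hat A_{i_1}\,x_{i_1}\,\hat A_{i_2-i_1}\cdots x_{i_k}\,\hat A_{K-i_k}\,y\big)(o),$$
with $\tilde f_\emptyset=(\hat A_Ky)(o)$. We claim that $\|\tilde f_S-f_S\|^2=O(1/d)$ for fixed $K$.

The difference is $d^{-K/2}$ times a sum over walks that reverse at some position $i\in S$, meaning $v_{i-1}=v_{i+1}$. Its second moment is a sum over pairs of such walks with a common end. Each pair forms a closed walk of length $2K$. There are $O(d^{K-1})$ such closed walks with fewer than $K$ distinct edges. In the others, every edge is traversed exactly twice. A reversal node is then visited only once, and its centered factor makes the expectation vanish. This proves the claim.

Now compute $F=\sum_{|S|<L}c_S\tilde f_S$ with one signal channel for each $S$. First copy $y$ into these channels, of which there are at most $2^K$. In each channel, alternate the operators $2^{-j}\hat A_j$ with multiplication by $\mathbf 1\{X=a_i\}-p_i$, padding with identities. This takes $L$ stages, and all these maps have norm at most $1$. Finally, add the channels with weights $2^K\prod_{i\in[K-1]\setminus S}p_i$.

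The gain is at most $2^{K/2}\cdot2^{3K/2}=4^K$. By the claim and (1), the relative error tends to $\mathbb P(M\ge L)$. $\square$

### D.2 Proof of Theorem 2

*Lower bound.* Let $f'=\sum_{|S|\ge L+s}c_Sf_S$. Then
$$\|f-F\|^2\ge2\,\mathbb E[(f-F)f']-\|f'\|^2=\|f'\|^2-2\,\mathbb E[Ff'].$$
By (6) and the plain case of Lemma 4, $|\mathbb E[Ff']|\le C^K\Lambda d^{-(s+1)/2}$. Divide by $\|f\|^2$ and use (1).

*The GNN.* Let $e_i=\mathbf 1\{X=a_i\}$ for $0<i<K$, and let $e_0=e_K=1$. Define
$$g_i(v)=d^{-(K-i)/2}\sum\ \prod_{r=i}^Ke_r(v_r)\;y_{v_K},$$
where the sum is over non-backtracking walks $v=v_i,\dots,v_K$. Thus $g_K=y$ and $g_0(o)=f$.

For a neighbor $u$ of $v$, let $g_i(v\,|\,u)$ be the part of the sum with $v_{i+1}\ne u$, and let $g_K(v\,|\,u)=y_v$. For $i<K$,
$$g_i(v)=\frac{e_i(v)}{\sqrt d}\sum_{u\sim v}g_{i+1}(u\,|\,v),\qquad g_i(v\,|\,u)=g_i(v)-\frac{e_i(v)}{\sqrt d}\,g_{i+1}(u\,|\,v).$$
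Iterating the second identity gives
$$g_i(v\,|\,u)=\sum_{r=0}^{K-i}(-d^{-1/2})^r\,\alpha_{i,r}(u)\,\beta_{i,r}(v)\cdot\begin{cases}g_{i+r}(v),&r\text{ even},\\ g_{i+r}(u),&r\text{ odd},\end{cases}\tag{7}$$
where $\alpha_{i,r}$ and $\beta_{i,r}$ are $\{0,1\}$-valued functions of the attribute. Substituting into the first identity yields
$$g_{i-1}=e_{i-1}\Big[\sum_{r\text{ even}}d^{-r/2}\alpha_{i,r}\,\hat A_1(\beta_{i,r}g_{i+r})-\sum_{r\text{ odd}}d^{-(r-1)/2}\alpha_{i,r}\,\frac{A\beta_{i,r}}d\,g_{i+r}\Big].$$

The numbers $A\beta_{i,r}/d\in[0,1]$ are one-hop attribute channels. The coefficients decay geometrically in $r$, and $\|\hat A_1\|\le2$. So one GNN layer maps $(g_i,\dots,g_K)$ to $(g_{i-1},\dots,g_K)$ with gain bounded by an absolute constant. Composing $K$ such layers computes $f$. $\square$

### D.3 Proof of Theorem 3

*Lower bound.* Let $\tau$ be the balanced test function with $S=[K-1]$, so that $\|\tau\|\le C^K$. On a walk matching the word, each $x_i(v_i)$ is a positive constant and each edge weight is at least $\frac12\mathbf 1\{v_{i-1}\to v_i\}$. Hence $\mathbb E[f\tau]\ge c_1^K$ for some $c_1=c_1(\pi)>0$.

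Lemma 4 gives $|\mathbb E[F\tau]|\le C^K\Lambda d^{-(K-L+1)/2}$. If $\Lambda\le c^Kd^{(K-L+1)/2}$ with $c$ small enough, this is at most $c_1^K/2$. By Cauchy–Schwarz, $\|f-F\|\ge c_1^K/(2C^K)$. Since $\|f\|\le1$, the bound follows after decreasing $c$.

*Upper bound.* Let $j=K-L+1$. In the first $L-1$ stages, the signal channels compute $g_j,\dots,g_K$ as in Appendix D.2, with gain at most $C^K$. Since $L\ge2$, the attribute channels have by then computed the identifiers of Appendix B. Each node $v$ places $g_{j+r}(v)$ in a channel indexed by $(r,\operatorname{id}(v))$, which is an isometry on the signal.

The last stage applies $\hat A_j$ to the channels with even $r$, and $\hat A_{j-1}$ to those with odd $r$. On a good input, the root receives each value in a separate channel. In the same stage, its attribute channels recover the attributed ball with its identifiers. We have
$$f=d^{-j/2}\sum_{o=v_0,\dots,v_j}\ \prod_{i<j}e_i(v_i)\;g_j(v_j\,|\,v_{j-1}),$$
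where the sum is over non-backtracking walks. By (7), $f$ is a linear combination of the received values, with coefficients known to the root. For each $r$, at most $d^j$ coefficients are nonzero, and each has absolute value at most $d^{-\lfloor r/2\rfloor}$. The readout is therefore $Cd^{j/2}$-Lipschitz, and the total gain is at most $C^Kd^{j/2}$.

If the root's attribute channels do not arise from any good input, let the readout be zero. In all cases the coefficients have absolute value at most $1$, so
$$|F|\le\sum_r\big((\hat A_j+\hat A_{j-1})|g_{j+r}|\big)(o).$$
The right side is square-integrable and does not depend on the range $R$ used for the identifiers. As $R\to\infty$, the input is good with probability tending to $1$, and $F=f$ on good inputs. Hence $\|F-f\|\to0$ while the bound on the gain stays fixed. $\square$
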